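# The Exact Throughput Region and a Throughput Optimal Policy for Scheduling with Heterogeneously Delayed Network-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-hop wireless networks with finite-state Markov channels and bounded i.i.d. arrivals, in which each transmitter learns the queue lengths and channel states of other links after fixed, possibly unequal delays. The $R$ policy of Reddy et al. and the $H$ policy of Narasimha, Kuri and Sunny were proposed as throughput optimal for this model. In general they are not, because a queue length can carry fresh information about another link's channel. Under complete interference, perfect collisions and positive cross-link delays, both fail on one three-state channel as soon as any delay exceeds one slot. In that setting the true throughput region is at most $e$ times the previously claimed one, and the constant $e$ is sharp.

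For arbitrary interference sets and delays, we characterize the true region as a limit of explicit polytopes and prove a polynomial rate of convergence. We then give a distributed policy that does not know the arrival law and stabilizes every supportable one. The only traffic excluded is that in which some link receives at least its mean channel rate in every slot. For a fixed network and a fixed lower bound on the nonzero arrival rates, the mean backlog is polynomial in the inverse slack.

*Index Terms:* distributed scheduling, heterogeneous delays, signalling, throughput optimality.

## I. Introduction

Transmitters that share a fading medium must decide who sends in each slot, and good decisions depend on information that is spread across the network. When all queue lengths and channel states are known at once, Max-Weight scheduling, introduced by Tassiulas and Ephremides [3], attains the largest possible throughput region. In practice this network-state information (NSI) arrives late.

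Ying and Shakkottai [4] studied decentralized scheduling when all remote NSI has the same delay. Reddy et al. [2] allowed the delay to depend on the pair of links. They proposed a throughput region $\Lambda$ and a threshold policy for it, now called the $R$ policy. Narasimha, Kuri and Sunny [1] refined it into the $H$ policy, which uses fresher common information. Their main theorem [1, Theorem 1] states that the $H$ policy is throughput optimal.

The region $\Lambda$ is generated by rules that ignore the queues. However, a transmitter sees its own queue without delay. The queue can reveal a collision, and a collision can reveal what another transmitter has just observed. We show that this effect enlarges the throughput region, determine the enlarged region, and attain it.

Signalling through actions is a classical phenomenon in decentralized control [5]. Ouyang and Teneketzis [6] use it on a non-fading collision channel with broadcast feedback, and Boursier and Perchet [7] use deliberate collisions in multiplayer bandits. We add no feedback to the model: the transmitters observe only the NSI of [1], [2].

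### A. Our Contributions

The following results hold under the assumptions of Sec. II.

1. For arbitrary interference sets and delays, we give a necessary and sufficient condition for an arrival law to be supportable. In a network of $L$ links, protocols of length $T$ approximate the throughput region to within $O(T^{-1/(4L+7)})$ (Theorem 1).

2. Under complete interference, perfect collisions and positive cross-link delays, the $H$ policy is throughput optimal for all channels if and only if all these delays equal one (Theorem 2). Thus [1, Theorem 1] does not hold as stated.

3. Under complete interference and perfect collisions, the true region lies between $\Lambda$ and $e\Lambda$, and $e$ cannot be improved (Proposition 1).

4. We propose the $F$ policy and prove that it is throughput optimal for arbitrary interference sets and delays, against competitors with unlimited memory and shared randomness. We also bound its backlog (Theorem 3).

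The $F$ policy combines known devices. It solves a queue-weighted control problem once per frame [8] and lets the frames grow with the backlog [9]. The main technical step is the rate in Theorem 1. Its proof uses concentration in the spirit of Alexander [10] and halves a path in the spirit of Burago [11]. A multiscale decomposition handles the reflection of the queues at zero.

## II. System Model

### A. Network and Interference Model

There are $L$ links. Their rates $C_l[t]$ are independent Markov chains with a common irreducible, aperiodic transition matrix on a finite set of non-negative integers. The stationary law is $\pi$ and its mean is $\bar c$.

Link $l$ has a set $I_l$ of interferers and a collision factor $\gamma_l\in[0,1]$. If $U_l[t]\in\{0,1\}$ is its transmit decision, its offered service is
$$
S_l[t]=C_l[t]\,U_l[t]\Big(\gamma_l+(1-\gamma_l)\prod_{m\in I_l}(1-U_m[t])\Big).
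$$
As in [1], this is assumed to be an integer. *Complete interference* means that each $I_l$ consists of all other links. *Perfect collisions* means that every $\gamma_l$ is zero.

### B. Traffic Model and Queue Dynamics

The arrival vectors $A[t]\in\{0,\dots,A_{\max}\}^L$ are i.i.d. and independent of the channels. They have law $\nu$ and mean $\lambda$. The queues obey
$$
Q[t+1]=(Q[t]+A[t]-S[t])^+ .
$$
A link with $\lambda_l=0$ is taken to have an empty queue, so all queue vectors below vanish on such links. We assume throughout that
$$
\Pr(A_l[t]<\bar c)>0\qquad\text{for every } l. \tag{1}
$$
A link violating (1) would be critically loaded or overloaded even in isolation.

We write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm. Let $D\ge1$ be an integer upper bound on $A_{\max}$ and on all channel rates. The letter $K$ denotes constants that may change from line to line. They depend only on the network (including its channels and delays), on $A_{\max}$, and on a lower bound for the nonzero $\lambda_l$.

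### C. Information Model

Transmitter $l$ learns $(C_m[s],Q_m[s])$ at time $s+\tau_l(m)$, where $\tau_l(l)=0$. Put $\tau_{m,\max}=\max_l\tau_l(m)$ and $\tau=\max(1,\max_m\tau_{m,\max})$. An *initial state* specifies the NSI at times $-\tau,\dots,0$.

A *policy* determines $U_l[t]$ from $t$, the NSI that transmitter $l$ has received, and an independent random seed shared by all transmitters. The policies of [1] are the deterministic, time-invariant ones that read only a window of recent NSI. We call these *stationary*. Our counterexample is stationary. The $F$ policy is deterministic, but it keeps memory within a frame.

### D. Performance Metric

An arrival law is *supportable* if, for some policy and some $B$, the time to reach $\{|Q|\le B\}$ has finite mean from every initial state. For a stationary policy this is positive recurrence, in the form that a finite set is reached in finite mean time from every state.

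A policy *stabilizes* $\nu$ if it has this property and, from every initial state,
$$
\bar Q:=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|Q[s]|<\infty .
$$
A policy is *throughput optimal* if it stabilizes every supportable law.

### E. Characterization of System Throughput Region

A *$T$-slot protocol* is a deterministic policy for slots $0,\dots,T-1$ that uses no NSI from before time $0$. For a given $Q[0]$ there are finitely many of them.

Let $\mathcal W=\{w\ge0:|w|=1\}$. For $w\in\mathcal W$, define
$$
V_T(w)=\max_{\text{protocols}}\ \mathbb E\sum_{t<T}w\cdot S[t],
$$
where $Q[0]=0$ and the channels are stationary. Thus $V_T/T$ is the support function of the polytope spanned by the mean service vectors of the $T$-slot protocols. Put
$$
\rho(w)=\lim_{T\to\infty}\frac{V_T(w)}T,\qquad
\Gamma(\nu)=\{\mu\ge0: w\cdot\mu\le\rho(w)\text{ for all }w\in\mathcal W\}.
$$
The *slack* of $\nu$ is
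$$
\varepsilon(\nu)=\min_{w\in\mathcal W}\big(\rho(w)-w\cdot\lambda\big).
$$
The law $\nu$ enters $\rho$ because arrivals affect what a queue length reveals.

**Theorem 1.** *The limit $\rho$ exists. With $\alpha=1/(4L+7)$, the following hold.*

*(a) For all $T\ge1$ and $w\in\mathcal W$,*
$$
\rho(w)-KT^{-\alpha}\le \frac{V_T(w)}T\le\rho(w)+\frac KT .
$$

*(b) If $\varepsilon(\nu)<0$, then $\mathbb E|Q[t]|\ge|\varepsilon(\nu)|\,t-O(1)$ under every policy and from every initial state.*

*(c) A law $\nu$ satisfying (1) is supportable if and only if $\varepsilon(\nu)>0$.*

The proof is in Appendices B and C. Mixing of the channels alone does not give part (a). An empty queue can hide the outcome of a transmission, so stored packets are a resource for signalling. A policy could accumulate and spend this resource over arbitrarily long periods.

## III. The $H$ Policy and Its Limitations

A *channel-only rule* makes $U_l[t]$ a fixed function of the states $C_m[t-s]$ with $\tau_l(m)\le s\le\tau_{m,\max}$. Let $\Lambda$ consist of the non-negative vectors dominated by a convex combination of the stationary mean service vectors of such rules. This is the region of [1], closed downward. A protocol can follow any such rule from slot $\tau$ onward, so $\Lambda\subseteq\Gamma(\nu)$ for every $\nu$.

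In each slot, the $H$ policy selects a channel-only rule of threshold form that maximizes
$$
\sum_l Q_l[t-\tau_{l,\max}]\ \mathbb E\big[S_l[t]\ \big|\ (C_m[t-\tau_{m,\max}])_m\big].
$$
The $R$ policy does the same with the largest delay in place of each $\tau_{m,\max}$.

### A. When the $H$ Policy Is Throughput Optimal

**Theorem 2.** *Let $L\ge2$. Assume complete interference, perfect collisions, and $\tau_l(m)\ge1$ for all $l\ne m$.*

*(a) If all these delays equal $1$, then for every channel chain $\Gamma(\nu)=\Lambda$ and the $H$ policy is throughput optimal.*

*(b) If one of them exceeds $1$, there are a three-state channel chain and an arrival law that a stationary policy stabilizes, but for which the expected backlog grows linearly under both $H$ and $R$.*

The proof is in Appendix D. In part (b), one link transmits when its channel is not in its lowest state, and another transmits when its own queue length is even.

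The example also locates a gap in the proof of [1, Lemma 1]. That proof averages out the queues conditionally on the recent channel states of all links. The resulting rule can depend on channel states that a transmitter has not yet received.

### B. The Size of the Loss

**Proposition 1.** *Under complete interference and perfect collisions, $\Lambda\subseteq\Gamma(\nu)\subseteq e\Lambda$.*

*For every $\beta<e$, there are such a network and a supportable arrival law whose total rate exceeds $\beta$ times the largest total rate in $\Lambda$. It also exceeds $\beta$ times the long-run mean total service rate of the $H$ and $R$ policies.*

The proof is in Appendix E. The inclusion in $e\Lambda$ is the familiar ALOHA calculation (compare [12]). The new point is that the full factor can be recovered with the same NSI.

## IV. The $F$ Policy

A protocol designed for short queues can be run on longer ones.

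**Lemma 1.** *Suppose $Q[t_0]\ge x$. Define virtual queues by $\tilde Q[t_0]=x$ and*
$$
\tilde Q[t+1]=(\tilde Q[t]+Q[t+1]-Q[t])^+ .
$$
*Then $\tilde Q[t]\le Q[t]$ and $\tilde Q[t+1]=(\tilde Q[t]+A[t]-S[t])^+$ for all $t\ge t_0$.*

*Proof.* Use induction, one coordinate at a time. If $Q_l[t]+A_l[t]-S_l[t]\ge0$, the two recursions coincide. Otherwise both give zero, since $\tilde Q_l[t]\le Q_l[t]$. The queue update is monotone, so the inequality persists. ∎

A transmitter can compute $\tilde Q_m[s]$ as soon as it receives $Q_m[s]$. Virtual queues therefore respect the delays.

Fix integers $1\le T(n)\le n$ with $T(n)\to\infty$. The $F$ policy works in frames. For a frame that starts with queue vector $q$, set
$$
n=1+\lfloor|q|^{1/5}\rfloor,\qquad T=T(n),\qquad w=q/|q|,
$$
using any fixed $w$ if $q=0$.

- **Step 1.** All links stay silent for $2n^3+\tau$ slots. After $\tau$ slots everyone knows $q$, and hence $n$. After $n^3+\tau$ slots everyone knows the first $n^3$ queue increments, which are samples from $\nu$. Let $\hat\nu$ be their empirical law.

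- **Step 2.** Each transmitter finds the $T$-slot protocol $\varphi$ that attains $V_T(w)$ when the arrival law is $\hat\nu$. Ties are broken in a fixed order.

- **Step 3.** The following is repeated $\lceil n^4/T\rceil$ times. All links stay silent for $\lceil\sqrt T\rceil$ slots and then run $\varphi$ on virtual queues started at zero.

### A. Throughput Optimality and Delay Performance

**Theorem 3.** *For arbitrary interference sets, collision factors and delays, the $F$ policy stabilizes every $\nu$ with $\varepsilon(\nu)>0$. It is therefore throughput optimal over the arrival laws satisfying (1). If $T(n)=n$, then*
$$
\bar Q\le K\,\varepsilon(\nu)^{-(20L+36)} .
$$

The proof is in Appendix F. In particular, the $F$ policy stabilizes every law satisfying (1) that $H$ or $R$ stabilizes, and every law whose mean is interior to $\Lambda$. It also stabilizes the laws of Theorem 2(b) and Proposition 1, on which $H$ and $R$ fail.

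### B. Computational Complexity

Exhaustive search in Step 2 takes a number of arithmetic operations that is doubly exponential in $T$. Theorem 3 allows $T(n)$ to grow so slowly that this number is at most $n^3$ for all large $n$. The search can then be spread over the last $n^3$ slots of Step 1, at one operation per slot, in the manner of [13]. Running the stored protocol takes $O(L)$ updates and table look-ups per slot.

This choice preserves throughput optimality. We do not claim the polynomial backlog bound for it.

## V. Conclusion

With delayed NSI, queue lengths serve as observations as well as scheduling weights. Taking this into account gives the exact throughput region $\Gamma(\nu)$, which can be strictly larger than $\Lambda$, and a policy that attains it.

The $F$ policy is not meant for direct deployment. Its constants may be exponential in $L$, and our exponents are not optimized. We leave open whether a stationary policy can be throughput optimal in every network.

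## Appendix A: Auxiliary Lemmas

Fix $w\in\mathcal W$ and write $V_T=V_T(w)$. We call $w\cdot S[t]\in[0,D]$ the *reward* of slot $t$. No constant below depends on $w$.

**Lemma 2.** *Let $a\ge\tau$. Suppose that at a commonly known stopping time $t_0$ the transmitters have agreed on a channel vector $c$, a queue vector $x$ and an $a$-slot protocol $\varphi$.*

*They can then produce a run of $\varphi$ on virtual queues that has, given the past, exactly the law of $\varphi$ started from $(c,x)$. Afterwards they all know its final virtual queue vector. The conditional expected number of additional slots is at most*
$$
K_0\big(1+|(x-Q[t_0])^+|\big),
$$
*where the constant $K_0$ does not depend on $a,c,x,\varphi$.*

*Proof.* Choose $r\ge\tau$ so that all $r$-step transition probabilities of the joint channel chain are at least some $p_0>0$. An *attempt* proceeds as follows.

All links stay silent until the first time $\sigma$ with $Q[\sigma]\ge x$, and then for $r$ more slots. Everyone knows $\sigma$ by time $\sigma+r$. At that time they start $\varphi$ on virtual queues initialized to $x$. After $\tau$ slots everyone knows $C[\sigma+r]$. If it differs from $c$, they begin a new attempt. Otherwise they finish the run and stay silent for $\tau$ slots, after which its final state is known to all.

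The start of the successful run is a stopping time for the full history of the network. Lemma 1 and the strong Markov property give the stated law.

Each attempt succeeds with conditional probability at least $p_0$. A deficit of $d$ packets on link $l$ is filled in mean time at most $dD/\lambda_l$. The deficit vector of the first attempt is $(x-Q[t_0])^+$. In later attempts each deficit is at most $D\tau$, because a failed run lasts $\tau$ slots. Summing over attempts proves the bound. ∎

Set $\kappa=DK_0$, and fix a block length $a\ge\tau$. We introduce a relaxed control problem. Before each block, a controller sees the queue vector, buys packets at price $\kappa$ each, and chooses the initial channel vector and a protocol. At the end it pays for any shortfall from a target $y$. The value with $m$ blocks is defined by
$$
G_0(x,y)=-\kappa|(y-x)^+|,
$$
$$
G_m(x,y)=\max_{x'\ge x,\,c,\,\varphi}\Big\{-\kappa|x'-x|+\mathbb E_{c,x',\varphi}\Big[\sum_{t<a}w\cdot S[t]+G_{m-1}(Q[a],y)\Big]\Big\}. \tag{2}
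$$
The maximum is attained, since rewards are bounded and the price tends to infinity with $|x'|$.

**Lemma 3.** *Let $e_l$ be the $l$th unit vector. The following hold whenever the arguments are queue vectors.*

*(i) $0\le G_m(x+e_l,y)-G_m(x,y)\le\kappa$.*

*(ii) If $x_l\ge Dam$ and $x_l+d\ge Dam$, then $G_m(x+de_l,y+de_l)=G_m(x,y)$.*

*(iii) Let $(m_k,x_k,y_k)_{k\ge1}$ be a finite sequence with $m_k\ge1$. Put $y_0=0$ and $M=\sum_km_k$. Then for every $T$,*
$$
V_T\ge\sum_kG_{m_k}(x_k,y_k)-\kappa\sum_k|(x_k-y_{k-1})^+|-\kappa M-D(aM-T)^+ .
$$

*Proof.* (i) The upper bound follows by buying one packet. For the lower bound, use induction on $m$. Replace $x'$ by $x'+e_l$ in (2), and run $\varphi$ on virtual queues started at $x'$. The price and the reward are unchanged, and the final queue vector is no smaller.

(ii) Use induction on $m$ again. From either starting point, queue $l$ is never truncated at zero during the first block, and it ends that block with at least $Da(m-1)$ packets. Shifting the observed values of queue $l$ by $d$ therefore matches the choices in the two problems.

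(iii) Starting from empty queues, execute optimal strategies for the relaxed problems one after another, implementing each block by Lemma 2. After each block, the real queues dominate the final virtual queues.

Within one relaxed problem, the deficit before a block is thus at most the number of packets bought. For the first block of problem $k$, let $z$ be the final virtual vector of the preceding problem, with $z=0$ if $k=1$. The deficit is at most
$$
|x'-x_k|+|(x_k-y_{k-1})^+|+|(y_{k-1}-z)^+| .
$$
Let $\Pi$ be the total of all purchases and terminal shortfalls, and let $O$ be the total number of additional slots. Then
$$
\mathbb EO\le K_0\Big(M+\mathbb E\Pi+\sum_k|(x_k-y_{k-1})^+|\Big).
$$
The successful runs earn $\sum_kG_{m_k}(x_k,y_k)+\kappa\,\mathbb E\Pi$ in expectation. Stopping at time $T$ gives a $T$-slot protocol and loses at most $D(O+(aM-T)^+)$. Since $\kappa=DK_0$, the terms in $\mathbb E\Pi$ cancel. ∎

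Once its seed and initial state are fixed, any policy is a protocol. Apply (iii) with one block of length $a=T=t\ge\tau$. For every policy and every initial state, this gives
$$
\mathbb E\sum_{s<t}w\cdot S[s]\le V_t+\kappa(1+|Q[0]|). \tag{3}
$$

We also need a standard drift argument. Suppose the queues move from $q$ to $q'$ in $\ell$ slots, and let $X$ be the sum of $A-S$ over those slots. Either $q'_l=q_l+X_l$, or queue $l$ hit zero and $q'_l\le D\ell$. Hence
$$
\|q'\|^2-\|q\|^2\le2\,q\cdot X+2LD^2\ell^2. \tag{4}
$$

**Lemma 4.** *Divide time into frames, where a frame starting from $q$ has length $\ell(q)\le K_1(1+|q|)$. Suppose that, given the past,*
$$
\mathbb E\big[\|q'\|^2-\|q\|^2\big]\le\ell(q)\big(\beta\,\mathbf 1\{|q|\le B\}-\delta|q|\big)
$$
*for some $\beta,\delta>0$ and $B\ge1$. Then the policy stabilizes $\nu$, and $\bar Q\le(1+LDK_1)(1+\beta/\delta)$.*

*Proof.* Sum the drift up to the first frame with $|q|\le B$. This bounds the mean hitting time by $\|Q[0]\|^2/\delta$.

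Next, sum it over the frames that begin before time $t$. Frames with $|q|\le B$ have bounded length, so $\delta\,\mathbb E\sum\ell(q)|q|\le\beta t+O(1)$. Within a frame, $|Q|\le(1+LDK_1)(1+|q|)$. The bound on $\bar Q$ follows. ∎

## Appendix B: Proof of Theorem 1(a)

For $T\ge\tau$, take $a=T$, so that $G_1(0,0)\ge V_T$. Lemma 3(iii) gives $V_t\ge\lfloor t/T\rfloor(V_T-\kappa)$ for all $t$. Hence $\liminf_t V_t/t\ge(V_T-\kappa)/T$. It follows that the limit $\rho=\rho(w)$ exists and that $V_T\le T\rho+\kappa$.

For the other direction we prove
$$
V_{2T}\le2V_T+KT^{1-\alpha}. \tag{5}
$$
Dividing by $2T$ and summing along $T,2T,4T,\dots$ then gives $\rho-V_T/T\le KT^{-\alpha}$. In both directions, bounded values of $T$ are covered by increasing $K$.

Set
$$
a=\lfloor T^{1/(2L+3)}\rfloor,\qquad N=\lfloor2T/a\rfloor,\qquad u=Da .
$$
We may assume $a\ge\max(2,\tau)$. Note that $N\ge a^{2L+2}$.

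Run an optimal $2T$-slot protocol. Let $q_i=Q[ia]$, and let $W_i$ be the reward of block $i$, for $0\le i<N$. Each queue changes by at most $u$ in a block.

**Step 1: choosing one sample path.** Fix $0\le s<s'\le N$ and a target $y$. By (2),
$$
Z_i=\sum_{s\le j<i}W_j+G_{s'-i}(q_i,y),\qquad s\le i\le s',
$$
is a supermartingale for the full history at block boundaries. Indeed, given that history, the next block is an $a$-slot protocol started from $(C[ia],q_i)$.

By Lemma 3(i), each increment lies, given the past, in an interval of length $(1+2\kappa L)u$. The Azuma–Hoeffding inequality gives
$$
\Pr(Z_{s'}-Z_s>h)\le\exp\Big(-\frac{2h^2}{(s'-s)(1+2\kappa L)^2u^2}\Big).
$$
Take a union bound over $s$, $s'$ and all queue vectors $y\in\{0,\dots,2DT\}^L$, and then put $y=q_{s'}$. With probability at least $1-1/T$,
$$
\sum_{s\le i<s'}W_i\le G_{s'-s}(q_s,q_{s'})+Ka\sqrt{(s'-s)\log T}\qquad\text{for all }s<s'. \tag{6}
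$$
The sum of all the $W_i$ lies in $[0,2DT]$ and has mean at least $V_{2T}-Da$. So some outcome satisfies both (6) and
$$
\sum_{i<N}W_i\ge V_{2T}-Da-2D. \tag{7}
$$
Fix this outcome. From now on $q_0=0,q_1,\dots,q_N$ are deterministic.

**Step 2: cutting the path into pieces.** For $0\le j\le L$, call block $i$ *$j$-clear* if no coordinate of $q_i/u$ lies in the open interval $(a^{2j},a^{2j+2})$. There are $L+1$ disjoint intervals and only $L$ coordinates, so every block is $j$-clear for some $j$.

Process $j=L,L-1,\dots,0$ in turn. At stage $j$, divide the blocks into consecutive cells of $a^{2j+1}$ blocks, the last cell possibly shorter. Within each cell, consider each maximal interval of unassigned blocks that contains a $j$-clear block. Its blocks from the first $j$-clear one to the last form a *piece of level $j$*.

Every $j$-clear block is assigned by the end of stage $j$, so the pieces partition the blocks.

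Let $P_j$ be the number of pieces of level $j$. Each interval considered at stage $j$ starts at the beginning of a cell or just after a piece of higher level. Thus $P_j\le2N/a^{2j+1}+\sum_{i>j}P_i$. Since $a\ge2$, downward induction gives
$$
P_j\le\frac{3N}{a^{2j+1}},\qquad \sum_jP_j\le\frac{4N}a. \tag{8}
$$

Number the pieces in time order. Let piece $k$ have $m_k$ blocks, initial queue vector $v_k$ and final queue vector $v_{k+1}$. By (6)–(8) and the Cauchy–Schwarz inequality,
$$
\sum_kG_{m_k}(v_k,v_{k+1})\ge V_{2T}-KT\sqrt{(\log T)/a}. \tag{9}
$$

If piece $k$ has level $j$, call link $l$ *low* on it when $v_{k,l}\le a^{2j}u$, and *high* otherwise. The first block of the piece is $j$-clear, so a high link satisfies
$$
v_{k,l}\ge a^{2j+2}u\ge a\,m_ku. \tag{10}
$$
At the start of the last block, a low link has at most $(a^{2j}+a^{2j+1})u<a^{2j+2}u$ packets. That block is also $j$-clear, so the link then has at most $a^{2j}u$ packets. Hence $v_{k+1,l}\le2a^{2j}u$. With (8), this gives for each $l$
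$$
\sum_{k:\ l\text{ low on }k}(v_{k,l}+v_{k+1,l})\le\frac{9(L+1)Nu}a\le\frac{KT}a. \tag{11}
$$

**Step 3: keeping half of the pieces.** Let $\xi_k$ be independent fair bits, and keep piece $k$ when $\xi_k=1$. We give each piece new endpoints $x_k,y_k$, one coordinate at a time.

If $l$ is low on piece $k$, put $x_{k,l}=v_{k,l}$ and $y_{k,l}=v_{k+1,l}$.

Now consider a *stretch* for link $l$, meaning a maximal sequence of consecutive pieces on which $l$ is high. Let it contain $M'$ blocks and start with queue length $b$. Since $q_0=0$, a piece on which $l$ is low immediately precedes it. In the next three displays, all indices range over the stretch. Write
$$
d_k=v_{k+1,l}-v_{k,l},\qquad \Theta=\max_k\Big|\sum_{i<k}(\xi_i-\tfrac12)d_i\Big|,
$$
and define
$$
x_{k,l}=\lceil b/2+\Theta\rceil+\sum_{i<k}\xi_id_i,\qquad y_{k,l}=x_{k,l}+d_k .
$$
By (10), $x_{k,l}\ge v_{k,l}/2\ge m_ku$. Since $|d_k|\le m_ku$, we also have $y_{k,l}\ge0$.

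Again by (10), $|d_k|\le v_{k,l}/a\le(b+M'u)/a$. Moreover $\sum_k|d_k|\le M'u$. Doob's $L^2$ inequality therefore gives
$$
\mathbb E\Theta\le\Big(\sum_kd_k^2\Big)^{1/2}\le\frac{b+M'u}{\sqrt a}. \tag{12}
$$

We apply Lemma 3(iii) to the kept pieces, for each outcome of the bits, and average. Three estimates are needed.

*Values.* Lemma 3(ii), applied to each high coordinate, gives $G_{m_k}(x_k,y_k)=G_{m_k}(v_k,v_{k+1})$. The expected sum over kept pieces is thus half the left side of (9).

*Gaps between kept pieces.* A low coordinate contributes at most $v_{k,l}$. Within a stretch, consecutive kept pieces match exactly in coordinate $l$, so the whole stretch contributes at most $b/2+\Theta+1$. For each link, the values $b$ sum to at most $KT/a$ by (11), the values $M'u$ sum to at most $2DT$, and there are at most $N$ stretches. By (11) and (12), the expected total gap is at most $KT/\sqrt a$.

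*Length.* The number of kept blocks is $M=\sum_k\xi_km_k\le2T/a$. Since $aN/2\le T$ and $m_k\le a^{2L+1}\le N/a$,
$$
\mathbb E(aM-T)^+\le\frac a2\Big(\sum_km_k^2\Big)^{1/2}\le\frac T{\sqrt a}.
$$

Together these estimates give
$$
V_T\ge\tfrac12V_{2T}-KT\sqrt{(\log T)/a}.
$$
Since $\alpha<1/(4L+6)$, this implies (5). ∎

## Appendix C: Proof of Theorem 1(b) and (c)

For (b), let $w$ attain the minimum defining $\varepsilon(\nu)$. By (3) and part (a),
$$
\mathbb E|Q[t]|\ge\mathbb E\,w\cdot Q[t]\ge t\,w\cdot\lambda-t\rho(w)-O(1).
$$

For (c), sufficiency is proved in Appendix F, using only part (a). We prove necessity by modifying a supporting policy so that it offers surplus service to every link.

Take a policy and a number $B$ witnessing supportability, and put $B'=B+LD\tau$. Starting from any fixed initial state, operate in cycles with two parts.

1. Restart the given policy, with a fresh seed and the current NSI window as its initial state. Run it until $\tau$ slots after the first time that $|Q|\le B$. All transmitters recognize this moment, and the backlog is then at most $B'$.
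2. Choose a link $l$ uniformly with the shared seed. Let it alone transmit for $m$ slots.

By (1), the smallest possible value of $A_l$ is below $\bar c$. By the ergodic theorem, we can fix $m$ so that, for every $l$ and every channel state, the sum of $C_l-A_l$ over $m$ slots exceeds $B'$ with positive probability.

The cumulative unused service
$$
Y_l[t]=Q_l[t]-Q_l[0]+\sum_{s<t}(S_l[s]-A_l[s])
$$
is nondecreasing. For each $l$, it therefore increases by at least one in a cycle with conditional probability at least some $p>0$.

Cycles start from finitely many states. Their lengths are thus, given the past, stochastically dominated by one integrable random variable $\zeta$. By Wald's argument, the expected number of cycles begun before time $t$ is at least $t/\mathbb E\zeta$. Hence $\mathbb EY_l[t]\ge pt/\mathbb E\zeta-1$.

For every $r$, the longest of the first $t$ cycles has mean length at most $r+t\,\mathbb E(\zeta-r)^+$. This mean is therefore $o(t)$. The backlog is bounded at the start of each cycle, so $\mathbb E|Q[t]|=o(t)$. It follows that
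$$
\mathbb E\sum_{s<t}S_l[s]\ge t\,(\lambda_l+p/\mathbb E\zeta)-o(t)\qquad\text{for every }l .
$$
By (3), $\rho(w)\ge w\cdot\lambda+p/\mathbb E\zeta$ for all $w\in\mathcal W$. Thus $\varepsilon(\nu)>0$. ∎

## Appendix D: Proof of Theorem 2

**(a)** Let $g(w,c)$ be the maximum of $\mathbb E[w\cdot S[t]\mid C[t-1]=c]$ over rules of the form $U_l[t]=f_l(C_l[t])$. Its stationary average $h(w)$ over $c$ is the support function of $\Lambda$ on $\mathcal W$.

Threshold rules attain $g$. Indeed, given $c$ the current channel states are independent. With the other links' rules fixed, the expected gain from letting link $l$ transmit is therefore nondecreasing in $C_l[t]$. So the rules can be replaced by thresholds one link at a time.

For an arbitrary policy, condition on the seed and on all arrivals and channel states before time $t$. This determines $Q[t]$, so each $U_l[t]$ is a function of $C_l[t]$ alone. Hence $\rho\le h$, and $\Gamma(\nu)=\Lambda$.

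Now let $\nu$ be supportable, so that $\varepsilon(\nu)>0$. Consider $\ell$ slots of the $H$ policy starting from $q\ne0$. Its weights differ from $q$ by at most $K\ell$, and the channels mix geometrically. Therefore
$$
\mathbb E\sum_t q\cdot S[t]\ge\big(\ell\,h(q/|q|)-K\big)|q|-K\ell^2 .
$$
Fix $\ell$ with $\ell\,\varepsilon(\nu)>K$. Then (4) and Lemma 4 show that $H$ stabilizes $\nu$.

**(b)** Relabel the links so that $\tau_1(2)\ge2$. Use the channel chain on $\{1,3,21\}$ with
$$
p_{1,1}=\tfrac{17}{18},\qquad p_{1,3}=\tfrac1{18},\qquad p_{3,21}=p_{21,1}=1 .
$$
It is irreducible and aperiodic, with $\pi=(0.9,\,0.05,\,0.05)$ and $\bar c=2.1$.

Let $A_1$ equal $1$ or $3$, with probabilities $0.6$ and $0.4$. Let $A_2\equiv1$, and give the other links no traffic. Then $\lambda_1=1.8$, $\lambda_2=1$, and (1) holds.

*A stabilizing policy.* Let
$$
U_1[t]=\mathbf 1\{Q_1[t]\text{ is even}\},\qquad U_2[t]=\mathbf 1\{C_2[t]\ne1\},
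$$
and keep the other links silent. Both active links receive a packet in every slot, so neither needs dummy transmissions.

All values of $A_1$ and $C_1$ are odd. If $Q_1[t]$ is odd, link 1 is silent and $Q_1[t+1]$ is even. If $Q_1[t]$ is even, a success leaves it even, also when the queue empties, while a collision makes it odd.

So $Q_1$ is even after every slot with $C_2=1$. When $C_2$ moves to $3$, the two links collide and $Q_1$ becomes odd. In the next slot $C_2=21$, link 1 is silent, and $Q_1$ becomes even again. After the first visit of $C_2$ to state $1$, which occurs by time $2$, we thus have
$$
S_1[t]=C_1[t]\,\mathbf 1\{C_2[t]=1\},\qquad S_2[t]=21\cdot\mathbf 1\{C_2[t]=21\}.
$$
The long-run service rates are $1.89>\lambda_1$ and $1.05>\lambda_2$. Applying (4) and Lemma 4 with a large fixed frame length proves stability.

*Instability of $H$ and $R$.* Under either policy, $U_1[t]$ uses queue lengths only from times at most $t-1$. These depend on channel states only up to time $t-2$. Since $\tau_1(2)\ge2$, the decision $U_1[t]$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $(C_2[s])_{s\le t-2}$, all other channels, the arrivals and any tie-breaking seed.

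For $t\ge2$, independence and the Markov property give
$$
\mathbb E[C_2[t]\mid\mathcal G]=\mathbb E\big[C_2[t]\mid C_2[t-2]\big]\le1+\tfrac{20}{18}+\tfrac{34}{324}<3 .
$$
We also have $S_1\le U_1C_1$, $S_2\le(1-U_1)C_2$ and $C_1\ge1$. Hence
$$
\mathbb E\big[3S_1[t]+S_2[t]\mid\mathcal G\big]\le3U_1[t]C_1[t]+3(1-U_1[t])\le3C_1[t].
$$
The mean of the right side converges geometrically to $6.3$, whereas $3\lambda_1+\lambda_2=6.4$. Therefore
$$
\mathbb E\big[3Q_1[t]+Q_2[t]\big]\ge t/10-O(1).\qquad∎
$$

## Appendix E: Proof of Proposition 1

*The inclusion $\Gamma(\nu)\subseteq e\Lambda$.* Run any $T$-slot protocol with stationary channels. Let $z_l(c)$ be the expected fraction of slots in which $l$ is the only transmitter and $C_l=c$, and put $z_l=\sum_cz_l(c)$. Then $z_l(c)\le\pi(c)$ and $\sum_lz_l\le1$. The mean service rate of link $l$ is $\mu_l=\sum_cc\,z_l(c)$.

Now let the links transmit independently. In state $c$, link $l$ transmits with probability
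$$
\frac{z_l(c)}{\pi(c)}\cdot\frac{1-e^{-z_l}}{z_l},
$$
and it stays silent if $z_l=0$. This is a mixture of channel-only rules, under which link $m$ is silent with probability $e^{-z_m}$. If $z_l>0$, link $l$ receives service at rate
$$
\mu_l\,\frac{1-e^{-z_l}}{z_l}\prod_{m\ne l}e^{-z_m}\ \ge\ \frac{\mu_l}e\cdot\frac{e^{z_l}-1}{z_l}\ \ge\ \frac{\mu_l}e .
$$
Thus $\rho(w)\le e\max_{\mu\in\Lambda}w\cdot\mu$ for all $w\in\mathcal W$. Since $\Lambda$ is compact, convex and closed downward, the inclusion follows by separation.

*Sharpness.* Fix an integer $j\ge3$ and put $\delta=1/j$. Choose the following parameters in order:

- $p\in(0,\tfrac12)$ with $e^{2p}\le1+\delta$;
- $L>1/p$ with $(1-p)^L\le\delta/3$;
- an integer $k$ with $L/(L+k)\le\delta/3$;
- $\theta>0$ with $L(L+k)\theta\le\delta/3$.

Each channel is either OFF, with rate $0$, or ON, with rate $jL$. It turns ON with probability $\theta p$ and OFF with probability $\theta(1-p)$, so its stationary ON probability is $p$. Give all cross-link delays a common value $\tau$, so large that the $\tau$-step probability of being ON is at most $2p$ from either state. Let $A_l\equiv j-2$ for every $l$. Then (1) holds.

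Consider a channel-only rule, or the $H$ or $R$ policy. Given the history up to time $t-\tau$, the events "link $l$ is ON and transmits at time $t$" are independent, with probabilities $y_l\le2p$. Put $y=\sum_ly_l$. Exactly one of these events occurs with probability at most
$$
\sum_ly_le^{-(y-y_l)}\le e^{2p}\,ye^{-y}\le\frac{1+\delta}e .
$$
The mean total service rate is therefore at most $L(j+1)/e$.

Now consider the following protocol, with period $L+k$. In slot $m\le L$ of a period, the ON links among $1,\dots,m$ transmit. Link $m$ declares itself a winner if its queue grows by less than $j-2$ in that slot. This happens exactly when it is served. The winners transmit in the last $k$ slots.

With probability at least $1-2\delta/3$, no channel changes during the period and some channel is ON. In that case the ON link of smallest index is the only winner. The mean total service rate is thus at least $jL(1-\delta)=L(j-1)$.

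Averaging over cyclic relabellings of the links gives $\rho(w)\ge j-1$ for every $w\in\mathcal W$. So $\varepsilon(\nu)\ge1$, and $\nu$ is supportable by Theorem 1(c). The ratio of its total rate $L(j-2)$ to $L(j+1)/e$ tends to $e$ as $j\to\infty$. ∎

## Appendix F: Proof of Theorem 3

Let $\varepsilon=\varepsilon(\nu)>0$. Condition on the history at the start of a frame with queue vector $q\ne0$. The length of the frame is
$$
\ell=2n^3+\tau+\lceil n^4/T\rceil\big(T+\lceil\sqrt T\rceil\big).
$$
Since $T\le n$,
$$
n^4\le\ell\le n^4(1+KT^{-1/2}). \tag{13}
$$

Let $J_\nu(\varphi)$ be the expected reward of a $T$-slot protocol $\varphi$ under arrival law $\nu$, from empty queues and stationary channels. Coupling the arrivals gives, for every $\varphi$,
$$
|J_\nu(\varphi)-J_{\hat\nu}(\varphi)|\le DT^2\,d_{\mathrm{TV}}(\nu,\hat\nu).
$$
The law $\hat\nu$ is built from $n^3$ independent samples on a fixed finite set, so $\mathbb E\,d_{\mathrm{TV}}(\nu,\hat\nu)\le Kn^{-3/2}$. The protocol chosen in Step 2 therefore satisfies
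$$
\mathbb EJ_\nu(\varphi)\ge V_T(w)-K\sqrt T .
$$

Condition on the history before one of the silent gaps in Step 3. At the end of the gap, the channel law is within $K/\sqrt T$ of stationarity in total variation. By Lemma 1, the following run has conditional expected reward at least $J_\nu(\varphi)-K\sqrt T$. By Theorem 1(a), each run thus has expected reward at least $T(\rho(w)-KT^{-\alpha})$.

Sum over the runs, and use (13) and the non-negativity of rewards. This gives
$$
\mathbb E\sum_{t\in\text{frame}}w\cdot S[t]\ge\ell\big(\rho(w)-KT^{-\alpha}\big)\ge\ell\big(w\cdot\lambda+\varepsilon-KT^{-\alpha}\big).
$$
Since $n^5\le32|q|$, we also have $\ell\le K|q|/n\le K|q|T^{-\alpha}$. Inequality (4) now yields
$$
\mathbb E\big[\|q'\|^2-\|q\|^2\big]\le2\ell\,|q|\big(-\varepsilon+KT^{-\alpha}\big). \tag{14}
$$
For $q=0$, the frame length and the drift are bounded by constants.

Because $T(n)\to\infty$, there is $B\ge1$ such that the term $KT^{-\alpha}$ in (14) is at most $\varepsilon/2$ whenever $|q|>B$. For all $q$, it follows that
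$$
\mathbb E\big[\|q'\|^2-\|q\|^2\big]\le\ell\big(KB\,\mathbf 1\{|q|\le B\}-\varepsilon|q|\big).
$$
By Lemma 4, the $F$ policy stabilizes $\nu$, with $\bar Q\le K(1+B/\varepsilon)$. Appendix C shows that every supportable law satisfying (1) has positive slack, so the policy is throughput optimal.

Finally, if $T(n)=n$, then $T\ge|q|^{1/5}$, and we may take $B=K\varepsilon^{-5/\alpha}=K\varepsilon^{-(20L+35)}$. Since $\varepsilon\le D$, this gives $\bar Q\le K\varepsilon^{-(20L+36)}$. ∎
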